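# A SHARP QUADRATIC LAW FOR THE EFFECT OF EXTRAPOLATION IN THE SYMMETRIC PRIMAL-DUAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric primal-dual algorithm (SPDA) of Zhou and Ma minimizes $f(x)+h(x)+g(Ax)$ by adding an extrapolation step, with parameter $\theta$, to the AFBA method. We determine how much this step can gain or lose on a single problem. Speed is measured by the number of iterations needed to halve the distance to the saddle set from the worst starting point. Parameters are kept a fixed margin inside the convergence region of Zhou and Ma. If one parameter choice has halving time $N$ on a convex problem, then any other has halving time $O(N+\delta^2N^2)$ on that problem. Here $\delta$ is the spectral width of $AA^T$ times the change in $\theta\tau\sigma/(1+\theta)$, and $\tau,\sigma$ are the step sizes. If $\nabla f$ is $L_f$-Lipschitz, the halving time is also $O((1+\delta\sqrt{L_f})N)$. Both bounds are attained whenever $\delta>0$ and $A$ has at least four columns and rank at least two. For such $A$, any fixed $\theta\ne0$ can be quadratically faster than the AFBA and Condat–Vũ methods under every prescribed schedule of relaxation parameters and step sizes with bounded $\tau\sigma$. It can also be quadratically slower than $\theta=0$.

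**Key words.** Composite optimization, Primal-dual algorithm, Extrapolation, Lower bound, Saddle-point flow.

**MSC codes.** 90C25, 65K10, 90C60

## 1. Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^n} f(x)+h(x)+g(Ax), \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is nonzero, $f$ and $g$ are proper, closed and convex, and $h$ is convex with an $L_h$-Lipschitz gradient. We work with its saddle-point form

$$\min_x\max_y\ f(x)+h(x)+y^TAx-g^*(y), \tag{1.2}$$

and assume throughout that the set $U^*$ of saddle points is nonempty.

A standard method for (1.2) is the Condat–Vũ algorithm [6, 18],

$$\begin{cases}x^{k+1}=\mathrm{Prox}_{\tau f}[x^k-\tau\nabla h(x^k)-\tau A^Ty^k],\\ y^{k+1}=\mathrm{Prox}_{\sigma g^*}[y^k+\sigma A(2x^{k+1}-x^k)],\end{cases}\tag{1.3}$$

which is the Chambolle–Pock method [5] when $h=0$. Extending a scheme of Ma, Li and Zhang [17], Zhou and Ma [20] proposed the symmetric primal-dual algorithm (SPDA)

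$$\begin{cases}\tilde x^{k+1}=\mathrm{Prox}_{\tau f}[x^k-\tau\nabla h(x^k)-\tau A^Ty^k],\\ \bar x^{k+1}=\tilde x^{k+1}+\theta(\tilde x^{k+1}-x^k),\\ y^{k+1}=\mathrm{Prox}_{\sigma g^*}[y^k+\sigma A\bar x^{k+1}],\\ x^{k+1}=\bar x^{k+1}-\tau A^T(y^{k+1}-y^k).\end{cases}\tag{1.4}$$

The case $\theta=0$ is the AFBA method [14]. Under the conditions

$$-1<\theta<1-\frac{\tau L_h}{2},\qquad \tau\sigma\|A\|^2<1, \tag{1.5}$$

they proved convergence and an $O(1/\sqrt t)$ non-ergodic rate. This order is the same for all $\theta$, although their experiments favor large $\theta$.

Related work enlarges the step-size range of AFBA [15], extends the range of ergodic rates [8], and compares worst cases over function classes [2]. For individual problems, the dependence of the spectral radius on the parameters has been studied in the polyhedral and quadratic cases [16, 9]. These results leave a basic question about (1.4) open: on one and the same problem, how much can extrapolation change the number of iterations? Since $\bar x^{k+1}=x^k+(1+\theta)(\tilde x^{k+1}-x^k)$ looks like an over-relaxation, one might expect a bounded factor.

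We show that the factor is unbounded and find its exact order. For a parameter triple $\pi=(\theta,\tau,\sigma)$, let $N_\pi$ be the number of iterations that halves the distance to $U^*$ from every starting point. For two triples define

$$\kappa(\pi)=\frac{\theta\tau\sigma}{1+\theta},\qquad \delta(\pi,\pi')=|\kappa(\pi)-\kappa(\pi')|\,\big(\lambda_{\max}(AA^T)-\lambda_{\min}(AA^T)\big). \tag{1.6}$$

All SPDA parameters below satisfy (1.5). In the first two results, constants depend only on the sizes of the step sizes and of $\|A\|$, and on the margins in (1.5).

1. **Upper bound (Theorem 3.5).** On every problem, $N_{\pi'}\le C(N_\pi+\delta^2N_\pi^2)$. If $\nabla f$ is $L_f$-Lipschitz, then also $N_{\pi'}\le C(1+\delta\sqrt{L_f})N_\pi$. A local version covers sublinear convergence.

2. **Matching examples (Theorem 4.4).** Let $n\ge4$, $\operatorname{rank}A\ge2$ and $\delta>0$. For each small $\mu>0$ there is a problem with this matrix $A$, with $h=0$ and $L_f=\mu^{-2}$, on which $N_\pi$ has order $1/(\delta\mu)$ and $N_{\pi'}$ has order $1/\mu^2$. Both upper bounds are therefore attained.

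3. **Tuning does not replace extrapolation (Theorem 4.5).** For the same matrices and $\theta\neq0$, there are problems on which SPDA needs $O(1/\mu)$ iterations while AFBA and Condat–Vũ need $\Omega(1/\mu^2)$. This holds for all prescribed relaxation parameters and all prescribed step sizes with bounded products.

4. **The non-ergodic rate (Theorem 4.6).** For the same matrices and each $\pi_0$, there is a family of problems on which the $O(1/\sqrt t)$ rate of [20] is sharp if $\kappa(\pi)=\kappa(\pi_0)$ and improves to $O(1/t)$ otherwise.

The reason is that extrapolation acts as a preconditioner. Slowly moving iterates follow a saddle-point flow whose dual metric is $\sigma^{-1}(I-\kappa AA^T)$. Our examples contain two oscillators and one damper. If the two frequencies agree, one combination of the oscillators escapes the damper. Changing $\kappa$ separates the frequencies, whereas changing the step sizes at fixed $\kappa$ does not.

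Several ingredients have precedents. Relaxation-dependent metrics appear in continuous limits of ADMM variants [19, 10]. Square-root error estimates for monotone flows go back to [7, 13], and the use of a Fenchel gap to measure the defect of a curve goes back to [3]. We derive decay from observability as in [12]. Restarting is known to give a quadratic gain over the last iterate of the Chambolle–Pock method [1]. To our knowledge, neither such a gain from a fixed extrapolation parameter nor the matching upper bounds have been shown before.

Section 2 fixes notation and recalls the results of [20] that we use. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2. Preliminaries

We write $u=(x,y)$ and $\|u\|_D^2=u^TDu$. The distance from $u$ to $U^*$ is $d(u)$ in the Euclidean norm and $d_D(u)$ in $\|\cdot\|_D$. Put

$$\varphi=f+h,\qquad \Psi(u)=\varphi(x)+g^*(y),\qquad Ju=(A^Ty,-Ax).$$

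The map $J$ is skew-symmetric, and $U^*=\{u:-Ju\in\partial\Psi(u)\}$ is a product $X^*\times Y^*$ of closed convex sets. The *Fenchel gap* is

$$\Gamma(z,\zeta)=\Psi(z)+\Psi^*(\zeta)-\langle\zeta,z\rangle\ge0.$$

It vanishes exactly when $\zeta\in\partial\Psi(z)$. Adding $\Gamma(z_1,\zeta_2)\ge0$ and $\Gamma(z_2,\zeta_1)\ge0$ gives

$$\langle\zeta_1-\zeta_2,z_1-z_2\rangle\ge-\Gamma(z_1,\zeta_1)-\Gamma(z_2,\zeta_2). \tag{2.1}$$

**Definition 2.1.** Let $\Lambda\geq1$. A triple $\pi$ is *$\Lambda$-admissible* if $\tau,\sigma,\|A\|\in[1/\Lambda,\Lambda]$ and

$$\min\{1+\theta,\ 1-\theta-\tau L_h/2,\ 1-\tau\sigma\|A\|^2\}\ge1/\Lambda .$$

Any two triples satisfying (1.5) are $\Lambda$-admissible for some $\Lambda$. From now on all triples are $\Lambda$-admissible. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Lambda$. Note that $L_h\le4\Lambda$ and $-\Lambda\le\kappa\|A\|^2\le1/2$, so $\delta\le\Lambda+1$.

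**Definition 2.2.** Fix $u^\circ\in U^*$. For $R\in(0,\infty]$ and $\varepsilon\ge0$, the *halving time* $N_\pi(R,\varepsilon)$ is the least integer $N\ge1$ such that every sequence (1.4) with $\|u^0-u^\circ\|\le R$ satisfies

$$d(u^k)\le\max\{d(u^0)/2,\ \varepsilon\}\qquad\text{for all }k\ge N.$$

It is $\infty$ if no such integer exists. We abbreviate $N_\pi=N_\pi(\infty,0)$.

To a triple $\pi$ we attach

$$a=\frac1{\tau(1+\theta)},\qquad c=\frac\theta{1+\theta},\qquad B=\frac1\sigma(I-\kappa AA^T),$$

$$H=\begin{pmatrix}aI&-cA^T\\-cA&B\end{pmatrix},\qquad D=\begin{pmatrix}aI&0\\0&B\end{pmatrix},\qquad M=\begin{pmatrix}(1+\theta)I&-\tau A^T\\0&I\end{pmatrix},$$

and $G=\operatorname{diag}\big((\frac{1-\theta}\tau-\frac{L_h}2)I,\ \frac1\sigma I-\tau AA^T\big)$. Primes mark the objects attached to $\pi'$. With $\tilde u^{k+1}=(\tilde x^{k+1},y^{k+1})$, the scheme (1.4) gives $u^{k+1}-u^k=M(\tilde u^{k+1}-u^k)$.

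**Lemma 2.3** ([20, Lemma 3.4, Theorems 3.3, 3.6, 3.8 and (3.43)]). *Under (1.5), the sequence $\{u^k\}$ converges to a saddle point. For every $u^*\in U^*$, both $\|u^k-u^*\|_H$ and $\|u^{k+1}-u^k\|_H$ are nonincreasing, and*

$$\|u^{k+1}-u^k\|_H^2\le\frac{\lambda_{\max}(M^THM)}{k\,\lambda_{\min}(G)}\|u^0-u^*\|_H^2,\qquad k\geq1 .$$

The case $L_h=0$ follows by letting $L_h\downarrow0$. The matrices $H,D,M,G$ and their inverses have norms $\lesssim1$. For $H$, this follows from its Schur complement $\sigma^{-1}I-\tau\theta AA^T$. Hence, for $k\ge j$ and $u^*\in U^*$,

$$\|u^k-u^*\|\lesssim\|u^j-u^*\|,\qquad d(u^k)\lesssim d(u^j), \tag{2.2}$$

$$\|u^{k+1}-u^k\|\lesssim\|u^{j+1}-u^j\|,\qquad \sqrt k\,\|u^{k+1}-u^k\|\lesssim d(u^0). \tag{2.3}$$

**Lemma 2.4.** *Let $\{u^k\}$ be generated by (1.4).*

*(i) The vector $\zeta^k=-H(u^{k+1}-u^k)-J\tilde u^{k+1}$ satisfies $\Gamma(\tilde u^{k+1},\zeta^k)\lesssim\|u^{k+1}-u^k\|^2$.*

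*(ii) If $\zeta\in\partial\Psi(u^0)$, then $\|u^{k+1}-u^k\|\lesssim\|\zeta+Ju^0\|$ for all $k$.*

*Proof.* (i) Multiplying out $HM$ gives

$$\zeta^k=\Big(\tfrac1\tau(x^k-\tilde x^{k+1})-A^Ty^k,\ \ \tfrac1\sigma(y^k-y^{k+1})+A\bar x^{k+1}\Big).$$

The second component lies in $\partial g^*(y^{k+1})$, and the first lies in $\partial f(\tilde x^{k+1})+\nabla h(x^k)$. Convexity and the descent lemma give, for all $x$,

$$h(x)\ge h(\tilde x^{k+1})+\langle\nabla h(x^k),x-\tilde x^{k+1}\rangle-\tfrac{L_h}2\|\tilde x^{k+1}-x^k\|^2 .$$

Thus the gap is at most $\frac{L_h}2\|\tilde x^{k+1}-x^k\|^2\lesssim\|u^{k+1}-u^k\|^2$.

(ii) Write $\zeta+Ju^0=(p,q)$. Then

$$x^0=\mathrm{Prox}_{\tau f}[x^0-\tau\nabla h(x^0)-\tau A^Ty^0+\tau p],\qquad y^0=\mathrm{Prox}_{\sigma g^*}[y^0+\sigma Ax^0+\sigma q].$$

Nonexpansiveness gives $\|\tilde x^1-x^0\|\le\tau\|p\|$ and $\|y^1-y^0\|\le\sigma\|q\|+\sigma\|A\|\|\bar x^1-x^0\|$. This proves the case $k=0$, and (2.3) gives the rest. ∎

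We will often *center the problem* at a saddle point $u^*$. This means translating the variables by $u^*$ and replacing $f,h,g^*$, up to additive constants, by

$$f(x^*+\cdot)+\langle A^Ty^*,\cdot\rangle,\qquad h(x^*+\cdot),\qquad g^*(y^*+\cdot)-\langle Ax^*,\cdot\rangle .$$

The iterates are translated. A pair $(z,\zeta)$ becomes $(z-u^*,\zeta+Ju^*)$ and keeps its gap. After centering, $0\in\partial\Psi(0)$. We choose the constants so that $\varphi$, $g^*$ and their conjugates are nonnegative and vanish at $0$.

## 3. Upper bounds

In this section we compare two triples on an arbitrary problem. We first replace the iterates by curves. We then show that a piece of one curve that loses little energy can be rescaled into an approximate curve for the other triple.

### 3.1. A continuous-time framework

All curves below are piecewise $C^1$, and a dot denotes the right derivative.

**Definition 3.1.** An *$r$-trajectory for $\pi$* is a continuous curve $v:[0,\infty)\to\mathbb R^{n+m}$, together with piecewise continuous functions $z$ and $\zeta$, such that at all times

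$$D\dot v+Jz+\zeta=0,\qquad \|\dot v\|\le r,\qquad\|v-z\|\le r,\qquad\Gamma(z,\zeta)\le r^2 .$$

The definition uses $D$ rather than $H$. The next lemma removes the off-diagonal blocks of $H$ by shifting primal time against dual time.

**Lemma 3.2.** *Let $\{u^k\}$ be generated by (1.4), with $\|u^{k+1}-u^k\|\le r$ for all $k$. Then there is a $Cr$-trajectory $v$ for $\pi$ such that $\|v(s)-u^{\lfloor s\rfloor}\|\le Cr$ for all $s\geq0$.*

*Proof.* Let $(x(s),y(s))$ interpolate the iterates linearly. Define step functions $(p(s),q(s))=\tilde u^{\lfloor s\rfloor+1}$ and $(\xi(s),\eta(s))=\zeta^{\lfloor s\rfloor}$. The definition of $\zeta^k$ reads

$$a\dot x-cA^T\dot y+A^Tq+\xi=0,\qquad B\dot y-cA\dot x-Ap+\eta=0. \tag{3.1}$$

Put $s_+=s+\max\{c,0\}$ and $s_-=s+\max\{-c,0\}$, so that $s_+-s_-=c$. Let

$$z(s)=(p(s_+),q(s_-)),\qquad \zeta(s)=(\xi(s_+),\eta(s_-)),$$

and define $v=(v_x,v_y)$ by

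$$v_x(s)=x(s_+)+a^{-1}A^T\!\int_{s_-}^{s_+}\!\big(q(t)-y(s_+)\big)\,dt,$$

$$v_y(s)=y(s_-)+B^{-1}A\!\int_{s_-}^{s_+}\!\big(p(t)-x(s_-)\big)\,dt .$$

Differentiating and using (3.1), we get

$$a\dot v_x=a\dot x(s_+)-cA^T\dot y(s_+)+A^T\big(q(s_+)-q(s_-)\big)=-\xi(s_+)-A^Tq(s_-),$$

$$B\dot v_y=B\dot y(s_-)-cA\dot x(s_-)+A\big(p(s_+)-p(s_-)\big)=-\eta(s_-)+Ap(s_+).$$

This is $D\dot v+Jz+\zeta=0$.

The curve $(x,y)$ is $r$-Lipschitz, $(p,q)$ stays within $Cr$ of it, and $|c|\le\Lambda$. The bounds on $\dot v$, $v-z$ and $v-u^{\lfloor s\rfloor}$ follow. Finally, $\Gamma$ is the sum of a nonnegative primal part and a nonnegative dual part. Each is $\lesssim r^2$ at all times by Lemma 2.4(i). ∎

**Lemma 3.3.** *Let $w$ be an $r$-trajectory for $\pi$. Suppose that $D\dot v+Jz+\zeta=e$ and $\|Jz+\zeta\|\le Cr$ on $[0,t]$. Then*

$$\|v(t)-w(t)\|\lesssim\|v(0)-w(0)\|+r\sqrt t+\Big(\int_0^t\big(\Gamma(z,\zeta)+r\|v-z\|\big)\Big)^{1/2}+\int_0^t\|e\| .$$

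*In particular, any two $r$-trajectories for $\pi$ satisfy*

$$\|v(t)-w(t)\|\lesssim\|v(0)-w(0)\|+r\sqrt t. \tag{3.2}$$

*Proof.* Let $z_w,\zeta_w$ accompany $w$, and put $P=J(z-z_w)+\zeta-\zeta_w$. Then $\|P\|\lesssim r$. By (2.1) and the skew-symmetry of $J$,

$$\begin{aligned}\tfrac12\tfrac{d}{ds}\|v-w\|_D^2&=\langle e,v-w\rangle-\langle P,z-z_w\rangle-\langle P,(v-z)-(w-z_w)\rangle\\&\le\|e\|\,\|v-w\|+\Gamma(z,\zeta)+Cr\|v-z\|+Cr^2 .\end{aligned}$$

Integration gives a quadratic inequality for $\max_{[0,t]}\|v-w\|$, which yields the claim. ∎

### 3.2. Intervals of small dissipation

For a trajectory of a centered problem, define

$$E(s)=\Psi(z(s))+\Psi^*(\zeta(s))\ge0.$$

**Lemma 3.4.** *Let $v$ be an $r$-trajectory for any triple. Suppose that $d(v(0))\le r\sqrt K$ and $0<W\le K$. Then there are an interval $\mathcal I\subset[0,K]$ of length $W$ and a saddle point such that, after centering at this point,*

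$$\int_{\mathcal I}E\lesssim r^2W, \tag{3.3}$$

$$\|Sv(s)\|\lesssim d(Sv(s))+r\sqrt W \tag{3.4}$$

*for all $s\in\mathcal I$ and all $S=\operatorname{diag}(\alpha I,\beta I)$ with $\alpha,\beta\in(0,1]$.*

*Proof.* Center at any saddle point. Since $\langle\zeta,z\rangle=E-\Gamma(z,\zeta)$,

$$\tfrac12\tfrac d{ds}\|v\|_D^2=-\langle\zeta,z\rangle-\langle Jz+\zeta,v-z\rangle\le-E+Cr^2. \tag{3.5}$$

Let $V(s)=d_D(v(s))^2$. Taking the center to be the $D$-projection of $v(s)$ onto $U^*$ shows that $V(s')\le V(s)+Cr^2(s'-s)$ for $s'\ge s$.

The differences $V(iW)-V((i+1)W)$, for $0\le i<\lfloor K/W\rfloor$, sum to at most $V(0)\lesssim r^2K$. So one of these intervals, $\mathcal I=[s_0,s_0+W]$, satisfies $V(s_0)\le V(s_0+W)+Cr^2W$. Center at the $D$-projection of $v(s_0)$. For $s\in\mathcal I$, with $C$ increasing from one inequality to the next,

$$\|v(s)\|_D^2+2\int_{s_0}^sE\le V(s_0)+Cr^2W\le V(s_0+W)+Cr^2W\le V(s)+Cr^2W .$$

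Since $V(s)\le\|v(s)\|_D^2$, this proves (3.3). It also gives $\chi(v(s))\lesssim r^2W$, where

$$\chi(u)=\|u\|_D^2-d_D(u)^2=\sup_{p\in X^*}a\big(2\langle x,p\rangle-\|p\|^2\big)+\sup_{q\in Y^*}\big(2\langle By,q\rangle-\|q\|_B^2\big).$$

Both suprema are convex and nonnegative, and vanish at the origin. Therefore $\chi(Su)\le\chi(u)$, and (3.4) follows. ∎

### 3.3. Comparison of halving times

**Theorem 3.5.** *There is a constant $C=C(\Lambda)$ with the following property. Consider any problem (1.2) with a saddle point, and let $\pi,\pi'$ be $\Lambda$-admissible. Let $\delta=\delta(\pi,\pi')$, $R\in(0,\infty]$ and $\varepsilon\ge0$, and suppose that $N=N_\pi(CR,\varepsilon)$ is finite. Then*

$$N_{\pi'}(R,C\varepsilon)\le C\,(N+\delta^2N^2). \tag{3.6}$$

*If $f$ is differentiable with an $L_f$-Lipschitz gradient, then also*

$$N_{\pi'}(R,C\varepsilon)\le C\,(1+\delta\sqrt{L_f})\,N. \tag{3.7}$$

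*Proof.* **Step 1: scaling factors.** Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $AA^T$. Put

$$b=\frac{\sigma'(1-\kappa\lambda_{\min})}{\sigma(1-\kappa'\lambda_{\min})},\qquad F=B-bB'=\frac{\kappa'-\kappa}{\sigma(1-\kappa'\lambda_{\min})}\,(AA^T-\lambda_{\min}I).$$

Every eigenvalue $\lambda$ of $AA^T$ satisfies $\lambda-\lambda_{\min}\le(\lambda_{\max}-\lambda_{\min})\sqrt{\lambda/\lambda_{\max}}$. Hence

$$\|Fy\|\lesssim\delta\|A^Ty\|\lesssim\delta\|y\|. \tag{3.8}$$

Let $\nu=\sqrt{a'/(ab)}$, and choose $\alpha,\beta>0$ with $\alpha/\beta=\nu b$ and $\max\{\alpha,\beta\}=1$. Then $\nu,\alpha,\beta\asymp1$. The matrices $S=\operatorname{diag}(\alpha I,\beta I)$ and $\bar S=\operatorname{diag}(\beta I,\alpha I)$ satisfy

$$JS=\bar SJ,\qquad \nu DS=\bar SD'+\operatorname{diag}(0,\nu\beta F). \tag{3.9}$$

**Step 2: a piece of a trajectory for $\pi'$.** Let $N=N_\pi(C_1R,\varepsilon)$, where $C_1$ is fixed in Step 4. Let $\{u^k\}$ be generated with $\pi'$, with $\|u^0-u^\circ\|\le R$. By (2.2) we may assume that $\rho=d(u^0)>0$. Take an integer $j\ge1$, put $W=3\nu jN$, take an integer $K\ge W$, and set $r=\rho/\sqrt K$. Until $j$ and $K$ are chosen, all constants are independent of $N$, $j$ and $K$.

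By (2.3) and Lemma 3.2, there is a $Cr$-trajectory $(v,z,\zeta)$ for $\pi'$ with $\|v(s)-u^{K+\lfloor s\rfloor}\|\lesssim r$. By (2.2), $d(v(s))\lesssim\rho$ and $\|v(s)-u^\circ\|\lesssim R$.

Apply Lemma 3.4 and center the problem accordingly. By (3.3), there are $s_1$ in the first third of $\mathcal I$ and $s_2$ in its last third such that

$$E(s_1)+E(s_2)\lesssim r^2. \tag{3.10}$$

Put $t=(s_2-s_1)/\nu$, so that $jN\le t\le3jN$. Taking $S=I$ in (3.4) gives $\|v(s_1)\|\lesssim\rho$.

**Step 3: rescaling.** For $s\in[0,t]$ let

$$\hat v(s)=Sv(s_1+\nu s),\qquad\hat z(s)=Sz(s_1+\nu s),\qquad\hat\zeta(s)=\bar S\zeta(s_1+\nu s).$$

By (3.9),

$$D\dot{\hat v}+J\hat z+\hat\zeta=e,\qquad e(s)=\big(0,\ \nu\beta F\dot v_y(s_1+\nu s)\big).$$

Moreover, $\|e\|\lesssim\delta r$, $\|J\hat z+\hat\zeta\|\lesssim r$ and $\|\hat v-\hat z\|\lesssim r$.

The functions $\varphi,g^*$ and their conjugates are convex, nonnegative and zero at the origin. Shrinking their arguments therefore cannot increase them. It follows that

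$$\Gamma(Sz,\bar S\zeta)\le E-\alpha\beta\langle\zeta,z\rangle=E-\alpha\beta\big(E-\Gamma(z,\zeta)\big)\le E+Cr^2 .$$

Thus $\int_0^t\Gamma(\hat z,\hat\zeta)\lesssim r^2t$ and $\Gamma(\hat z(0),\hat\zeta(0))\lesssim r^2$.

**Step 4: a nearby sequence for $\pi$.** Following the idea of [4], define

$$w^0=\mathrm{Prox}_\Psi[\hat z(0)+\hat\zeta(0)],\qquad \zeta_w=\hat z(0)+\hat\zeta(0)-w^0\in\partial\Psi(w^0).$$

Inequality (2.1) gives $\|w^0-\hat z(0)\|^2\le\Gamma(\hat z(0),\hat\zeta(0))\lesssim r^2$. Hence $\|\zeta_w+Jw^0\|\lesssim r$.

Let $\{w^k\}$ be generated with $\pi$ from $w^0$. Lemmas 2.4(ii) and 3.2 provide a $Cr$-trajectory $w$ for $\pi$ with $\|w(s)-w^{\lfloor s\rfloor}\|\lesssim r$. By Lemma 3.3,

$$\|\hat v(t)-w(t)\|\lesssim r(\sqrt t+\delta t). \tag{3.11}$$

We have $\|w^0\|\lesssim\rho\le R$, and so

$$\|w^0-u^\circ\|\le\|w^0\|+\|v(s_1)\|+\|v(s_1)-u^\circ\|\lesssim R.$$

By (2.2), $\|w^k-u^\circ\|\le C_1R$ for all $k$, with $C_1$ depending only on $\Lambda$. This fixes $C_1$. Since $\lfloor t\rfloor\ge jN$, we may apply Definition 2.2 $j$ times to obtain

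$$d(w^{\lfloor t\rfloor})\lesssim2^{-j}\rho+\varepsilon .$$

**Step 5: proof of (3.6).** Let $k\ge2K$. By (2.2), $d(u^k)\lesssim\|v(s_2)\|+r\lesssim\|\hat v(t)\|+r$. Now (3.4) and Step 4 give

$$d(u^k)\lesssim2^{-j}\rho+\varepsilon+r\sqrt t+\|\hat v(t)-w(t)\|. \tag{3.12}$$

With (3.11), this becomes

$$d(u^k)\le C_2\Big(2^{-j}\rho+\varepsilon+\rho\,\frac{\sqrt{jN}+\delta jN}{\sqrt K}\Big).$$

Fix $j$ with $C_22^{-j}\le1/8$. Then choose $K\asymp N+\delta^2N^2$ so large that $K\ge W$ and the last term contributes at most $\rho/8$. For all $k\ge2K$ we get

$$d(u^k)\le\rho/4+C_2\varepsilon\le\max\{\rho/2,\ 2C_2\varepsilon\}.$$

Halving times are nondecreasing in $R$ and nonincreasing in $\varepsilon$, so (3.6) holds with a single constant $C$.

**Step 6: proof of (3.7).** Put $L=1+L_f$. The centered function $\varphi$ satisfies $\varphi(x)\lesssim L\|x\|^2$, so $\|\xi\|^2\lesssim L\varphi^*(\xi)$ for every $\xi$. The primal component of $Jz+\zeta$ has norm $\lesssim r$. Consequently

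$$\|A^Tv_y\|\lesssim r+\sqrt{LE}.$$

Define $\psi(s)=\big(0,\ \beta B^{-1}Fv_y(s_1+\nu s)\big)$, so that $D\dot\psi=e$. By (3.8), (3.10), (3.3) and the Cauchy–Schwarz inequality,

$$\|\psi(0)\|+\|\psi(t)\|\lesssim\delta\sqrt L\,r,\qquad\int_0^t\|\psi\|\lesssim\delta\sqrt L\,rt .$$

The curve $\hat v-\psi$ satisfies the equation of Step 3 with zero right-hand side. Applying Lemma 3.3 to it gives

$$\|\hat v(t)-w(t)\|\lesssim r\Big(\delta\sqrt L+\sqrt{(1+\delta\sqrt L)\,t}\Big).$$

Inserting this in (3.12) shows that $K\asymp\delta^2L+(1+\delta\sqrt L)N$ suffices.

If $\delta\sqrt L\le N$, this value is $\lesssim(1+\delta\sqrt L)N$. If $\delta\sqrt L>N$, the same bound follows from (3.6), because $\delta\lesssim1$. Finally, $1+\delta\sqrt L\lesssim1+\delta\sqrt{L_f}$. ∎

In particular, extrapolation changes $N_\pi$ by at most a bounded factor when $f=0$, or when $AA^T$ is a multiple of the identity.

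## 4. Lower bounds

In this section we show that Theorem 3.5 cannot be improved. Throughout, $n\ge4$, $\operatorname{rank}A\ge2$, and $AA^T$ is not a multiple of the identity.

### 4.1. Two oscillators with one damper

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $AA^T$, and let $\mathbf e_1$ be a unit eigenvector for $\lambda_1$. On unit vectors orthogonal to $\mathbf e_1$, the form $\|A^T\mathbf e\|^2$ takes every value in $[\lambda_m,\lambda_2]$. Choose such a vector $\mathbf e_2$ with value $\min\{\lambda_2,(\lambda_1+\lambda_m)/2\}$. Writing $\ell_j=\|A^T\mathbf e_j\|^2$, we have

$$A^T\mathbf e_1\perp A^T\mathbf e_2,\qquad\ell_2>0,\qquad\tfrac12(\lambda_1-\lambda_m)\le\ell_1-\ell_2\le\lambda_1-\lambda_m. \tag{4.1}$$

Since $n\ge4$, there are orthonormal vectors $\mathbf n_1,\mathbf n_2$ orthogonal to both $A^T\mathbf e_j$.

Fix a triple $\pi_0$ and put $\kappa_0=\kappa(\pi_0)$. For $0<\mu\le\bar\mu$ and $j=1,2$, define

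$$\mu_j=\mu\sqrt{1-\kappa_0\ell_j},\qquad\mathbf b_j=\frac{\mu_j}{\ell_j}A^T\mathbf e_j+\sqrt{1-\frac{\mu_j^2}{\ell_j}}\ \mathbf n_j .$$

Here $\bar\mu\le1$ is fixed so that $\mu_j^2<\ell_j$. The vectors $\mathbf b_1,\mathbf b_2$ are orthonormal, $\langle A\mathbf b_j,\mathbf e_j\rangle=\mu_j$, and $\langle A\mathbf b_i,\mathbf e_j\rangle=0$ for $i\ne j$.

Let $X_0=\operatorname{span}\{\mathbf b_1,\mathbf b_2\}$ and $Y_0=\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$, and let $\iota$ denote an indicator function. For $0<\gamma\le(\Lambda+1)\mu$, the problem $\mathcal P(\kappa_0,\mu,\gamma)$ is (1.2) with

$$h=0,\qquad g^*(y)=\iota_{Y_0}(y)+\frac\gamma2\langle\mathbf e_1+\mathbf e_2,y\rangle^2,$$

and with either

$$f=\iota_{X_0}\quad\text{(constrained version)}\qquad\text{or}\qquad f=\frac1{2\mu^2}\operatorname{dist}(\cdot,X_0)^2\quad\text{(smooth version)}.$$

In the smooth version, $L_f=\mu^{-2}$.

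For a triple $\pi$, put $B_j=(1-\kappa\ell_j)/\sigma\asymp1$ and consider the system

$$a\dot x_j=-\mu_jy_j,\qquad B_j\dot y_j=\mu_jx_j-\gamma(y_1+y_2),\qquad j=1,2. \tag{4.2}$$

We identify a solution with the curve $w=(x,y)=(\sum_jx_j\mathbf b_j,\ \sum_jy_j\mathbf e_j)$.

**Lemma 4.1.** *In both versions, $U^*=\{0\}$. Every solution $w$ of (4.2) is a $C\mu\|w(0)\|$-trajectory for $\pi$.*

*Proof.* The origin is a saddle point, and $\Psi,\Psi^*\ge0$. Any saddle point $u$ satisfies $\Psi(u)+\Psi^*(-Ju)=0$. Thus $x\in X_0$, $y\in Y_0$ and $A^Ty\perp X_0$, which forces $y=0$. Then $Ax\in\partial g^*(0)=Y_0^\perp$ forces $x=0$.

Since $\langle B\mathbf e_1,\mathbf e_2\rangle=0$, a solution of (4.2) satisfies

$$\tfrac d{ds}\|w\|_D^2=-2\gamma(y_1+y_2)^2. \tag{4.3}$$

Hence $\|w\|\lesssim\|w(0)\|$ and $\|\dot w\|\lesssim\mu\|w(0)\|$. Take $z=w$ and $\zeta=(\xi,\eta)=-D\dot w-Jw$. The equations (4.2) say that $\xi\perp X_0$ and $\eta\in\partial g^*(y)$. So $\Gamma(z,\zeta)=f^*(\xi)$. This equals $0$ in the constrained version and $\mu^2\|\xi\|^2/2\lesssim\mu^2\|w(0)\|^2$ in the smooth version. ∎

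Without damping, the two frequencies of (4.2) are $\omega_j=\mu_j/\sqrt{aB_j}\asymp\mu$. A direct calculation gives

$$\omega_1^2-\omega_2^2=\frac{\mu^2\sigma}a\cdot\frac{(\kappa-\kappa_0)(\ell_1-\ell_2)}{(1-\kappa\ell_1)(1-\kappa\ell_2)}.$$

By (4.1),

$$|\omega_1-\omega_2|\asymp\delta(\pi,\pi_0)\,\mu. \tag{4.4}$$

**Lemma 4.2.** *Suppose that $\kappa(\pi)=\kappa_0$. Then (4.2) has a nonzero sinusoidal solution $w$ with frequency $\omega\asymp\mu$ and constant $D$-norm. The iterates starting at $u^0=w(0)$ satisfy*

$$\|u^k-w(k)\|\lesssim\mu\sqrt k\,\|u^0\|,\qquad k\ge1. \tag{4.5}$$

*Moreover, $N_\pi\gtrsim\mu^{-2}$.*

*Proof.* Here $\omega_1=\omega_2=\omega$, and a solution is

$$y_j(s)=(-1)^j\sin\omega s,\qquad x_j(s)=(-1)^j\frac{\mu_j}{a\omega}\cos\omega s .$$

It has $y_1+y_2=0$, so its $D$-norm is constant by (4.3). At $s=0$ we have $\xi=0$, so $\zeta(0)\in\partial\Psi(w(0))$ in both versions. By Lemma 2.4(ii), all steps have length $\lesssim\mu\|u^0\|$. Lemmas 3.2 and 4.1 and the estimate (3.2) now give (4.5).

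Thus there is $c_0=c_0(\Lambda)>0$ such that $\|u^k\|\ge c_0\|u^0\|$ for $k\le c_0\mu^{-2}$. Fix an integer $i\geq1$ with $2^{-i}<c_0$. If $N_\pi$ is finite, then $\|u^{iN_\pi}\|\le2^{-i}\|u^0\|$, and therefore $iN_\pi>c_0\mu^{-2}$. ∎

**Lemma 4.3.** *Suppose that $\delta=\delta(\pi,\pi_0)>0$ and $\gamma=\delta\mu$. Then $N_\pi\lesssim1/(\delta\mu)$ for all sufficiently small $\mu$. The same holds for $\gamma=\mu$, with a constant that also depends on $\delta$.*

*Proof.* We first prove decay for (4.2). Put $Z_j=\sqrt a\,x_j+\mathrm i\sqrt{B_j}\,y_j$ and $q=y_1+y_2$. Then

$$\dot Z_j=\mathrm i\omega_jZ_j-\mathrm i\gamma B_j^{-1/2}q,\qquad q=\sum_jB_j^{-1/2}\operatorname{Im}Z_j,\qquad\|w\|_D^2=\sum_j|Z_j|^2 .$$

Let $q_0(s)=\sum_jB_j^{-1/2}\operatorname{Im}\big(Z_j(0)e^{\mathrm i\omega_js}\big)$. By (4.4), its four frequencies $\pm\omega_1,\pm\omega_2$ are separated by $\gtrsim\delta\mu$. Expanding the square and integrating the cross terms gives

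$$\int_0^{t_0}q_0^2\ge\Big(\frac{t_0}C-\frac C{\delta\mu}\Big)\|w(0)\|_D^2 .$$

Choose $t_0\asymp1/(\delta\mu)$ so that the right-hand side is $\gtrsim t_0\|w(0)\|_D^2$.

Variation of constants gives $|q(s)-q_0(s)|\lesssim\gamma\int_0^s|q|$. Hence $\int_0^{t_0}q_0^2\lesssim(1+\gamma t_0)^2\int_0^{t_0}q^2$. By (4.3),

$$\|w(0)\|_D^2-\|w(t_0)\|_D^2\gtrsim\frac{\gamma t_0}{(1+\gamma t_0)^2}\,\|w(0)\|_D^2 .$$

For $\gamma=\delta\mu$ we have $\gamma t_0\asymp1$, and iteration yields

$$\|w(s)\|\lesssim e^{-\delta\mu s/C}\|w(0)\|. \tag{4.6}$$

For $\gamma=\mu$ we have $\gamma t_0\asymp1/\delta$, and (4.6) holds with $C$ depending also on $\delta$.

We now turn to the iterates. Let $u^0$ be arbitrary, let $1\le K\le\mu^{-2}$ be an integer, and put $r=\|u^0\|/\sqrt K\ge\mu\|u^0\|$. By (2.3), all steps from index $K$ on have length $\lesssim r$.

We have $y^{K+1}\in Y_0$. In the constrained version, $\tilde x^{K+1}\in X_0$. In the smooth version, $\nabla f(\tilde x^{K+1})=(x^K-\tilde x^{K+1})/\tau-A^Ty^K$, so

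$$\operatorname{dist}(\tilde x^{K+1},X_0)=\mu^2\|\nabla f(\tilde x^{K+1})\|\lesssim\mu^2\|u^0\|\le r .$$

In both versions, $u^K$ lies within $Cr$ of its orthogonal projection onto $X_0\times Y_0$. Start (4.2) at this projection. Lemmas 3.2 and 4.1, together with (3.2), (4.6) and (2.2), give

$$\|u^k\|\lesssim\Big(e^{-\delta\mu t/C}+\sqrt{t/K}\Big)\|u^0\|\qquad\text{for integers }t\ge1,\ k\ge K+t .$$

Take $t$ to be a large constant multiple of $\lceil1/(\delta\mu)\rceil$, and $K$ a large constant multiple of $t$. Then $\|u^k\|\le\|u^0\|/2$ for $k\geq K+t$. The requirement $K\le\mu^{-2}$ holds for small $\mu$. ∎

### 4.2. The quadratic separation

**Theorem 4.4.** *Let $n\ge4$ and $\operatorname{rank}A\ge2$. Let $\pi,\pi'$ be $\Lambda$-admissible with $\delta=\delta(\pi,\pi')>0$. For all sufficiently small $\mu$, both versions of $\mathcal P(\kappa(\pi'),\mu,\delta\mu)$ satisfy*

$$N_\pi\asymp\frac1{\delta\mu},\qquad N_{\pi'}\asymp\frac1{\mu^2}.$$

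*Thus $N_{\pi'}\asymp\delta^2N_\pi^2$, and in the smooth version $N_{\pi'}\asymp\delta\sqrt{L_f}\,N_\pi$.*

*Proof.* Take $\mu\le\delta$ small enough for Lemma 4.3. Lemma 4.2, Theorem 3.5 and Lemma 4.3 give, in this order,

$$\mu^{-2}\lesssim N_{\pi'}\lesssim N_\pi+\delta^2N_\pi^2\lesssim\mu^{-2}.$$

This chain also forces $N_\pi\gtrsim\min\{\mu^{-2},1/(\delta\mu)\}=1/(\delta\mu)$. ∎

The roles of $\pi$ and $\pi'$ can be exchanged. With $\tau$ and $\sigma$ fixed, $\kappa$ is strictly increasing in $\theta$. So each of two distinct admissible values of $\theta$ is quadratically faster than the other on suitable problems.

The next result shows that tuning the classical methods does not recover the gain. Let $\mathcal T_k$ be one step of AFBA with step sizes $\tau_k,\sigma_k>0$, and consider

$$u^{k+1}=u^k+\varrho_k(\mathcal T_ku^k-u^k),\qquad\varrho_k\in\mathbb R. \tag{4.7}$$

The parameters may depend on the problem, but not on $u^0$. They need not be admissible.

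**Theorem 4.5.** *On the constrained version of $\mathcal P(0,\mu,\gamma)$, the iteration (4.7) satisfies*

$$\sup_{u^0\ne0}\frac{\|u^t\|^2}{\|u^0\|^2}\ge1-\mu^2\sum_{k<t}\tau_k\sigma_k .$$

*The same holds if all $\mathcal T_k$ are Condat–Vũ steps (1.3).*

*Proof.* Here $\mu_1=\mu_2=\mu$. Put $\mathbf b=(\mathbf b_1-\mathbf b_2)/\sqrt2$ and $\mathbf e=(\mathbf e_1-\mathbf e_2)/\sqrt2$. With $P$ denoting orthogonal projection,

$$P_{X_0}A^T\mathbf e=\mu\mathbf b,\qquad P_{Y_0}A\mathbf b=\mu\mathbf e .$$

Also, $\mathrm{Prox}_{\tau f}=P_{X_0}$, and $\mathrm{Prox}_{\sigma g^*}y=P_{Y_0}y$ whenever $P_{Y_0}y\in\mathbb R\mathbf e$.

It follows that AFBA preserves the subspace of points with $P_{X_0}x=p\mathbf b$ and $y=q\mathbf e$, where $p,q\in\mathbb R$. Condat–Vũ preserves the plane of points $(p\mathbf b,q\mathbf e)$. With $s=\tau\sigma\mu^2$, the two methods act on $(p,q)$ by the respective matrices

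$$\begin{pmatrix}1-s&-(1-s)\tau\mu\\\sigma\mu&1-s\end{pmatrix},\qquad\begin{pmatrix}1&-\tau\mu\\\sigma\mu&1-2s\end{pmatrix}.$$

Both have trace $2-2s$ and determinant $1-s$. After relaxation by $\varrho$, the determinant is

$$1-2\varrho s+\varrho^2s=1-s+s(1-\varrho)^2\ge1-s .$$

We may assume that $\mu^2\sum_{k<t}\tau_k\sigma_k<1$. The product of the first $t$ relaxed matrices then has determinant at least $1-\mu^2\sum_{k<t}\tau_k\sigma_k$. Its largest squared singular value is at least this determinant. Take $u^0=(p\mathbf b,q\mathbf e)$, where $(p,q)$ is a corresponding right singular vector. ∎

For example, suppose that $\tau_k\sigma_k\|A\|^2\le4/3$, which includes the enlarged range of [15]. Then halving the error from every starting point takes at least $\frac9{16}\|A\|^2\mu^{-2}$ iterations. For $\gamma=\mu$ and any fixed admissible triple with $\theta\ne0$, SPDA needs only $O(1/\mu)$ iterations on the same problem, by Lemma 4.3.

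### 4.3. The non-ergodic rate

Consider the constrained problems $\mathcal P(\kappa_0,\mu,\mu)$ for $0<\mu\le\bar\mu$. Define

$$\mathcal R_\pi(t)=\sup_{0<\mu\le\bar\mu}\ \sup_{\|u^0\|=1}\|u^{t+1}-u^t\|.$$

Up to equivalence of norms, this is the worst value over the family of the residual bounded in [20, Theorem 3.8]. Rotations are a familiar source of $1/\sqrt t$ lower bounds [11]. On this family, however, the exponent depends on the parameters.

**Theorem 4.6.** *Let $\pi$ satisfy (1.5) with $L_h=0$. For all large $t$,*

$$\mathcal R_\pi(t)\asymp t^{-1/2}\quad\text{if }\kappa(\pi)=\kappa_0,\qquad\qquad\mathcal R_\pi(t)\lesssim t^{-1}\quad\text{if }\kappa(\pi)\ne\kappa_0 .$$

*Here the constants may depend on $A$, $\pi$, $\pi_0$ and $\bar\mu$.*

*Proof.* Suppose that $\kappa(\pi)=\kappa_0$. The upper bound is (2.3). For the lower bound, take $\mu=c_1/\sqrt t$ with a small constant $c_1$. Use the solution $w$ of Lemma 4.2, scaled so that $\|w(0)\|=1$. Let $l$ be an integer nearest to its half period. Then $l\asymp1/\mu$, $l\le t$ for large $t$, and $\|w(t+l)+w(t)\|\lesssim\mu$. By (4.5),

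$$\|u^{t+l}-u^t\|\ge2\|w(t)\|-C\mu\sqrt t\gtrsim1$$

if $c_1$ is small enough. Now (2.3) gives $\|u^{t+1}-u^t\|\gtrsim1/l\gtrsim t^{-1/2}$.

Suppose next that $\kappa(\pi)\ne\kappa_0$. The iteration is linear, with a matrix $\mathcal T_\mu$ that is continuous on $[0,\bar\mu]$ and smooth near $\mu=0$. In particular, $\|\mathcal T_\mu-\mathcal T_0\|\lesssim\mu$.

For small $\mu>0$, Lemma 4.3 and (2.2) give $\|\mathcal T_\mu^k\|\lesssim e^{-\mu k/C}$. On the remaining compact range of $\mu$, the spectral radius is below one, by Lemmas 2.3 and 4.1. The bound therefore holds on all of $(0,\bar\mu]$.

The problem with $\mu=\gamma=0$ also has a saddle point. By Lemma 2.3, $\mathcal T_0^k$ converges to a matrix $\Pi$, and $\Pi(\mathcal T_0-I)=0$. Fix $l$ with $\|\mathcal T_0^l-\Pi\|\le1/2$. For $\Delta^k=u^{k+1}-u^k$ we have

$$\Delta^{k+l}=(\mathcal T_0^l-\Pi)\Delta^k+\Pi(\mathcal T_\mu-\mathcal T_0)u^k+(\mathcal T_\mu^l-\mathcal T_0^l)\Delta^k .$$

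Thus $\|\Delta^{k+l}\|\le\frac12\|\Delta^k\|+C\mu\|u^k\|$. Iterating over indices between $t/2$ and $t$ gives

$$\|\Delta^t\|\lesssim2^{-t/(2l)}+\mu e^{-\mu t/(2C)}\lesssim1/t$$

uniformly in $\mu$ and in $\|u^0\|=1$. ∎

## 5. Conclusion

For parameters a fixed margin inside (1.5), the halving time of SPDA on any convex problem is determined, up to a constant factor, by the single number $\theta\tau\sigma/(1+\theta)$. Changing this number can at most square the halving time, again up to a constant. Squaring does occur for every matrix with at least four columns and rank at least two, unless $AA^T$ is a multiple of the identity. The extrapolation step can therefore outperform every prescribed tuning of AFBA and Condat–Vũ with bounded step-size products, but no value of $\theta$ is best on all problems.

The examples use an exact resonance, so they describe extreme rather than typical behavior. The lower bounds do not cover averaged or restarted iterates. Sharpness for matrices of rank one or with at most three columns, and the dependence of the constants on $\Lambda$, are not settled here.
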